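\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HB}{\mathcal{C}_{HB}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\bf Lower bounds for confidence intervals of the Hurst parameter based on filters of a given order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-sample confidence intervals of Breton and Coeurjolly for the Hurst parameter of a fractional Brownian motion depend on a filter $a$ through a constant $\kappa^a$. We study how small this constant can be. Over all filters of order at least $2$, its infimum lies in $[4.3,4.5)$. Over the filters of length $\ell+1$ and order at least $p\geq2$, it is of order $\sqrt{\ell/(\ell+1-p)}$. When $\ell/p\to1$ and $\ell-p\to\infty$, we obtain an exact equivalent, given by the H\"ormander--Bernhardsson constant. We also consider all the intervals built from $n$ observations which remain valid under a polynomial trend of degree less than $p$, as those based on such filters do. For an unknown scaling parameter and a fixed level of at least $7/8$, their minimax length is of order $\min(1,n/(n-p)^{3/2})$. The exact constant is found when $n^{2/3}\ll n-p\ll n$.
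\end{abstract}

\tableofcontents

\section{Introduction}

The fractional Brownian motion (fBm) entered statistical modelling with \cite{MV} and is now the reference model for rough signals. It is the centered Gaussian process $B_H$ with stationary increments such that $\mathbb{E}[B_H(t)^2]=C^2|t|^{2H}$, where $H\in(0,1)$ is the Hurst parameter and $C>0$ the scaling parameter. We suppose that it is observed at the times $i/n$, $0\leq i\leq n-1$.

Many procedures for $H$ begin by filtering the path, see \cite{IL}, \cite{KW} and \cite{C01}. A filter of length $\ell+1$ is a non-zero real vector $a=(a_0,\dots,a_\ell)$. It has order at least $p$ if $\sum_q q^ja_q=0$ for $0\leq j<p$. Its dilatation $a^m$ is obtained by inserting $m-1$ zeros between consecutive coefficients. For a filter of order at least $2$, set
$$
\pi_H^a(j):=-\frac12\sum_{q,q'}a_qa_{q'}|q-q'+j|^{2H},\qquad
\rho_H^a:=\frac{\pi_H^a}{\pi_H^a(0)},\qquad
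\kappa^a:=2\sup_{H\in(0,1)}\|\rho_H^a\|_{\ell^1(\ZZ)},
$$
so that $\rho_H^a$ is the correlation function of the filtered path. Following \cite{BNP}, \cite{BC} combined filtering with a concentration inequality to get intervals whose level is guaranteed for finite $n$. Our purpose is to find how far their construction can be improved. We start by recalling their Propositions 6 and 7 (numbers refer to the arXiv version).

\begin{proposition}\label{BCprop}
Let $a$ be a filter of length $\ell+1$ and order at least $2$, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item If $C$ is known and $n$ exceeds an explicit threshold depending on $a$, the quadratic variation of the filtered path gives an interval of level $1-\alpha$ for all $H\in(0,1)$. As $n\to\infty$, its length is equivalent to $\sqrt{2\kappa^a\log(2/\alpha)}/(\sqrt n\log n)$.
\item Let $d_1,\dots,d_M$ be non-zero numbers with $\sum d_m=0$ and $\sum d_m\log m>0$. If $C$ is unknown and $n\geq M\ell+1$, the filters $a^1,\dots,a^M$ give an interval of level $1-\alpha$ for all $H$ and $C$. Its length is bounded by a deterministic quantity equivalent to
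$$
\frac{\sum_m|d_m|\sqrt{2\kappa^{a^m}\log(2M/\alpha)}}{\sqrt n\,\sum_md_m\log m}.
$$
\end{enumerate}
\end{proposition}

A filter of order $p$ has the advantage that the intervals do not change when a polynomial of degree less than $p$ is added to the path. In Proposition~\ref{BCprop}, this has two costs. First, $\kappa^a$ grows with $p$ for the usual filters. Table~3 of \cite{BC} gives the following values, and $4.50$ is the smallest one that it reports for $p\geq2$.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $p=2$ & $p=3$ & $p=4$\\
\hline
Increments (length $p+1$) & 5.33 & 6.40 & 7.31\\
Daubechies (length $2p$) & 4.50 & 4.86 & 5.30\\
\hline
\end{tabular}
\end{center}
Secondly, when $C$ is unknown, no interval is available unless $n\geq2p+1$. To see which of these costs are unavoidable, we introduce, for $2\leq p\leq\ell$,
$$
\kappa(p,\ell):=\inf\{\kappa^a:\ a\text{ has length }\ell+1\text{ and order at least }p\}.
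$$
Our results are the following.
\begin{itemize}
\item Every filter of order at least $2$ satisfies $\kappa^a>4.3$. The Daubechies filter of length $4$ is not optimal, but no filter shortens the asymptotic length in Proposition~\ref{BCprop}.1 by more than $2.3\%$ with respect to it (Proposition~\ref{absolute}).
\item Up to absolute constants, $\kappa(p,\ell)$ equals $\sqrt{\ell/(\ell+1-p)}$. In particular, there are filters with the same order and length as the Daubechies filters whose constants stay bounded, whereas those of the Daubechies filters tend to infinity. When $\ell/p\to1$ and $\ell-p\to\infty$, we find an exact equivalent of $\kappa(p,\ell)$ and construct filters achieving it (Proposition~\ref{kappa}).
\item When $C$ is unknown, we determine up to absolute constants, for all $n>p\geq2$ and $\alpha\leq1/8$, the minimax length of the intervals which tolerate a trend of degree less than $p$. The lower bound covers all filters of order at least $p$, all dilatations and all concentration inequalities. For fixed $\alpha\leq 1/8$, the minimax length tends to zero if and only if $(n-p)/n^{2/3}\to\infty$. We obtain its exact equivalent when moreover $p/n\to1$ (Proposition~\ref{minimax}).
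\end{itemize}

To our knowledge, filters have so far been compared within given families, and mostly numerically, as in \cite{BC}, \cite{C08} and, for the Rosenblatt process, \cite{CTV}. We know of no previous lower bound for $\kappa^a$ except the immediate one, $\kappa^a\geq4$. The efficiency theory of \cite{Dah} and \cite{BF} gives the rate $n^{-1/2}$, but does not cover a number of nuisance parameters growing with $n$.

Several ideas come from approximation theory. That a zero of high order makes a polynomial small on a whole interval, and leaves it free outside, is the theory of incomplete polynomials of \cite{Lor}, \cite{SV} and \cite{Gol}. It deals with uniform approximation for a fixed ratio $p/\ell$, whereas we need the $\ell^1$-norm of the coefficients when $p/\ell\to1$. For $H=0$, and without the constraint that correlations are positive definite, our problem is dual to a problem of approximation on a grid of the kind studied by \cite{Pat}. The constant of \cite{HB} also arises as a scaling limit in \cite{LL}, and we use the description of its extremal function by \cite{BORS}.

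Section~\ref{s2} describes the frequencies available to a filter of given order and length. Section~\ref{s3} contains the bounds for $\kappa^a$, and Section~\ref{s4} those for confidence intervals. We discuss the results in Section~\ref{s5}. Some explicit computations are postponed to Appendix~\ref{app}.

\section{Frequency localization of filters}\label{s2}

\subsection{Notation}

The letter $K$ denotes a positive constant which may change from line to line, and is absolute unless otherwise stated. We write $x\asymp y$ if $y/K\leq x\leq Ky$. Filters are extended by zero to $\ZZ$. We set $c^a(j):=\sum_ia_ia_{i+j}$ and $i2:=(1,-2,1)$. It is convenient to count frequencies from $\pi$, so that for $|\omega|<\pi$ we define
$$
\widehat a(\omega):=\sum_j(-1)^ja_je^{ij\omega}\qquad\text{and}\qquad t:=\tan(\omega/2).
$$
Let $\Lambda(s):=\sum_{k\geq0}(2k+1)^{-s}$. The spectral representation of the fBm gives
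\begin{equation}\label{spec}
\pi_H^a(j)=(-1)^js_H\int_{-\pi}^{\pi}e^{ij\omega}|\widehat a(\omega)|^2\phi_H(\omega)\frac{d\omega}{2\pi},
\qquad
\phi_H(\omega):=\frac{\sum_{k\in2\ZZ+1}|k+\omega/\pi|^{-2H-1}}{2\Lambda(2H+1)},
\end{equation}
where $s_H:=2\pi^{-2H-1}\Gamma(2H+1)\sin(\pi H)\Lambda(2H+1)\asymp1-H$. For instance, $\phi_{1/2}(\omega)=\cos^{-2}(\omega/2)$. Finally, set
$$
\gamma(H):=\frac{(2H+1)(2H+2)}{2\pi^2}\,\frac{\Lambda(2H+3)}{\Lambda(2H+1)}.
$$

\begin{lemma}\label{density}
For $H\in(0,1)$ and $|\omega|<\pi$, we have $\phi_H\geq1$, $\partial_H\phi_H\geq0$ and
\begin{equation}\label{taylor}
|\phi_H-1-4\gamma(H)t^2|+|\partial_H\phi_H-4\gamma'(H)t^2|\leq Kt^4.
\end{equation}
If $H\leq3/5$, then $\partial_H\phi_H\leq K(\pi-|\omega|)^{-2.3}$. Moreover, $\gamma$ is smooth on $[0,1]$ and
$$
\gamma_*:=\min_{[0,1]}\gamma'=\gamma'(0)=\frac{7\zeta(3)}{2\pi^2}.
$$
\end{lemma}

\begin{proof}
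The binomial series gives
$$
\phi_H(\omega)=1+\sum_{k\geq1}\ \prod_{i=1}^{2k}\Big(1+\frac{2H}i\Big)\frac{\Lambda(2H+1+2k)}{\Lambda(2H+1)}\Big(\frac\omega\pi\Big)^{2k},
$$
and the term $k=1$ is $\gamma(H)\omega^2$. The coefficients are positive, and they increase with $H$ because $\Lambda$ is log-convex. Since $1/\Lambda$ is smooth on $[1,3]$, they are $O(k^{2H}\log(2k))$ together with their derivatives, uniformly in $H$. For $H\leq3/5$ this is $O(k^{1.3})$, whence the bound on $\partial_H\phi_H$. In general it is $O(k^3)$, so the terms $k\geq2$ contribute at most $K\omega^4(1-\omega^2/\pi^2)^{-4}\leq Kt^4$. As $|\omega^2-4t^2|\leq Kt^4$, we get \eqref{taylor}.

We have $\gamma(0)=0$, and $\gamma'(0)$ is computed from $\Lambda(1+2H)\sim1/(4H)$ and $\Lambda(3)=7\zeta(3)/8$. Let $\psi(y)=y/\sinh y$. The formula $2\Gamma(s)\Lambda(s)=\int_0^\infty y^{s-2}\psi(y)dy$ and an integration by parts yield
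$$
\frac{\pi^2\gamma(H)}H=\frac{\int_0^\infty y^{2H}\,y\psi(y)\,dy}{\int_0^\infty y^{2H}(-\psi'(y))\,dy}.
$$
This is the mean of the increasing function $-y\psi/\psi'=\big(\sum_{k\geq1}2/(y^2+k^2\pi^2)\big)^{-1}$ under the density proportional to $-y^{2H}\psi'(y)$. These densities have a monotone likelihood ratio. Hence $\gamma(H)/H$ increases, and $\gamma'(H)\geq\gamma(H)/H\geq\gamma'(0)$.
\end{proof}

The sequence $-2\pi_H^{i2}$ is the fourth difference of $|j|^{2H}$. By the mean value theorem, it is $O((1-H)|j|^{2H-4})$ for $|j|\geq3$, while $\pi_H^{i2}(0)=4-4^H$. Every filter of order at least $2$ is a convolution $a=i2*\tilde a$, and we have
\begin{equation}\label{basic}
|\pi_H^{i2}(j)|\leq\frac{Ks_H}{1+j^2},\qquad \pi_H^a=\pi_H^{i2}*c^{\tilde a},\qquad \pi_H^a(0)\geq s_H\|a\|_2^2.
\end{equation}
Thus, for a fixed filter, $\rho_H^a(j)=O(j^{-2})$ uniformly in $H$. As in Proposition~5 of \cite{BC}, the map $H\mapsto\rho_H^a\in\ell^1(\ZZ)$ extends continuously to $[0,1]$, with
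\begin{equation}\label{ends}
\rho_0^a=\frac{c^a}{c^a(0)},\qquad\rho_1^a=\frac{c^a*G}{(c^a*G)(0)},\qquad G(j):=j^2\log|j|,\quad G(0):=0.
\end{equation}
Here $(c^a*G)(0)=\lim_{H\to1}\pi_H^a(0)/(1-H)$ is positive by \eqref{basic}, so the assumption $\mathbf H^a$ of \cite{BC} always holds. Since $|\widehat a|^2\phi_H$ vanishes at $\pm\pi$ for $0<H<1$, we also have $\sum_j\rho_H^a(j)=0$ for all $H\in[0,1]$.

\subsection{Discrete Legendre polynomials}

Fix $N\geq2$. Let $e_0,\dots,e_{N-1}$ be the orthonormal polynomials, with positive leading coefficients, of the counting measure on $\{0,\dots,N-1\}$. The filters of length $N$ and order at least $p$ are the non-zero elements of
$$
W_p:=\operatorname{span}(e_p,\dots,e_{N-1}),\qquad\text{whose dimension is }r:=N-p.
$$
The ratio of the leading coefficients of $e_{k-1}$ and $e_k$ is $k\beta_k/2$, where
$$
\beta_k:=\sqrt{\frac{N^2-k^2}{4k^2-1}},
$$
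see \citet[Section 1.5.2]{Gau}. Define $(Ta)_j:=\sum_i\operatorname{sign}(j-i)a_i$ on $\RR^N$.

\begin{lemma}\label{band}
For $1\leq k\leq N-1$, we have $Te_k=\beta_{k+1}e_{k+1}-\beta_ke_{k-1}$, the first term being absent if $k=N-1$. For $a\in W_p$ and $1\leq k\leq p$,
$$
\int_{-\pi}^\pi t^{2k}|\widehat a|^2\frac{d\omega}{2\pi}=\|T^ka\|_2^2\leq(2\beta_{p-k+1})^{2k}\|a\|_2^2.
$$
\end{lemma}

\begin{proof}
The operator $T$ sends a polynomial of degree $k$ to one of degree $k+1$, and multiplies the leading coefficient by $2/(k+1)$. Hence $\langle Te_k,e_{k+1}\rangle=\beta_{k+1}$ and $\langle Te_k,e_i\rangle=0$ for $i>k+1$. The first claim follows because $T$ is antisymmetric. As $\beta_k$ decreases, $T$ maps $W_p$ into $W_{p-1}$ with norm at most $2\beta_p$. If $\sum a_j=0$, then $(Ta)_j-(Ta)_{j-1}=a_j+a_{j-1}$ for all $j\in\ZZ$, that is, $\widehat{Ta}=-it\,\widehat a$. It remains to iterate.
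\end{proof}

When $r/p$ is small, $4\beta_p$ is close to $b:=\sqrt{8r/p}$, and Lemma~\ref{band} says that $\widehat a$ is essentially carried by $[-b,b]$. The next lemma is a converse: for large $r$, every smooth frequency response inside this band is realized by a filter, with a small relative error in $\ell^1$.

\begin{lemma}\label{realize}
Let $h$ be a real Schwartz function whose Fourier transform $\mathcal Fh$ has compact support in $(-1,1)$. Set $x_j=j-(N-1)/2$ and $u_j=(-1)^jh(bx_j)$ for $j\in\ZZ$. Let $a$ be the orthogonal projection of $u$ on $W_p\subset\ell^2(\ZZ)$. There are $\delta,K>0$, depending only on $h$, such that for $1\leq r\leq\delta p$,
$$
\|a-u\|_1\leq\frac K{br}\qquad\text{and}\qquad\|a-u\|_2\leq\frac K{\sqrt b\,r}.
$$
\end{lemma}

\begin{proof}
Let $(\nabla f)_j=f_j-f_{j-1}$, $w_j=j(N-j)$ and $L=\nabla^*w\nabla$, acting on sequences indexed by $\ZZ$. Since $w_0=w_N=0$, the operator $L$ commutes with the restriction to $\{0,\dots,N-1\}$. On this set, it is symmetric and sends $j^k$ to $k(k+1)j^k$ plus terms of lower degree. This gives the classical equation $Le_k=k(k+1)e_k$.

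Let $P$ be the orthogonal projection on $\operatorname{span}(e_0,\dots,e_{p-1})$. Then $D:=N^2-L$ commutes with $P$, and $D\geq\lambda:=N^2-p^2$ on the range of $P$. Writing $w_j=N^2/4-(j-N/2)^2$, we split $D=D_0+E$, where
$$
(D_0f)_j=\frac{N^2}4(f_{j-1}+2f_j+f_{j+1}),\qquad E=\nabla^*(j-N/2)^2\nabla.
$$
For every rapidly decreasing sequence $f$, we thus have
\begin{equation}\label{step}
\lambda\|Pf\|_2\leq\|DPf\|_2\leq\|PD_0f\|_2+\|Ef\|_2.
\end{equation}

The sequence $\lambda^{-m}D_0^mu$ is obtained from $u$ by multiplying $\mathcal Fh$ by $g^m$, where $g(\xi)=N^2\sin^2(b\xi/2)/\lambda$. As $r/p\to0$, the function $g$ tends to $\xi^2$ on $[-1,1]$, with all its derivatives. Suppose that $\mathcal Fh$ is supported in $[-\theta,\theta]$, with $0<\theta<1$. For $\delta$ small, $b\leq1$ and $g\leq\theta$ on this support. Three integrations by parts then give
$$
\lambda^{-m}|(D_0^mu)_j|\leq K(m+1)^3\theta^m(1+b|x_j|)^{-3}.
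$$
In particular $\lambda^{-m}\|D_0^mu\|_2\to0$ as $m\to\infty$, and $\lambda^{-m}\|ED_0^mu\|_2\leq K(m+1)^3\theta^mb^{-5/2}$. Applying \eqref{step} successively to $u,D_0u,D_0^2u,\dots$, we find that $f:=Pu$ satisfies
$$
\lambda\|f\|_2\leq\|Df\|_2\leq\sum_{m\geq0}\lambda^{-m}\|ED_0^mu\|_2\leq Kb^{-5/2}.
$$
Since $\lambda b^2\geq16r^2$, it follows that $\|f\|_2\leq Kb^{-1/2}r^{-2}$ and $\langle Df,f\rangle\leq Kb^{-3}r^{-2}$. Moreover,
$$
\langle Lf,f\rangle\leq2\sum_j(w_j+w_{j+1})f_j^2=\sum_j(N^2-4x_j^2-1)f_j^2,
$$
so that $4\sum x_j^2f_j^2\leq\langle Df,f\rangle$. By the Cauchy--Schwarz inequality,
$$
\|f\|_1^2\leq\sum_j\frac1{1+b^2x_j^2}\ \sum_j(1+b^2x_j^2)f_j^2\leq\frac K{b^2r^2}.
$$
Finally, $u-a-f$ is the part of $u$ outside $\{0,\dots,N-1\}$. It satisfies both bounds of the lemma, because $h$ decreases rapidly and $bN\geq r$.
\end{proof}

\section{Bounds for $\kappa^a$ over classes of filters}\label{s3}

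\subsection{Filters of arbitrary length}

Let $\kappa^\star$ be the infimum of $\kappa^a$ over all the filters of order at least $2$, and let $d4$ be the Daubechies filter of length $4$.

\begin{proposition}\label{absolute}
Every filter of order at least $2$ satisfies $\kappa^a>4.3$, and $\kappa^\star<\kappa^{d4}=9/2$. For every $p\geq2$, we have $\lim_{\ell\to\infty}\kappa(p,\ell)=\kappa^\star$.
\end{proposition}

\begin{remark}
Since correlations sum to zero, $\|\rho_H^a\|_1\geq2$, with equality when no correlation at a non-zero lag is positive. The proof shows that a filter cannot be close to this situation both for $H=0$ and for $H=1$.
\end{remark}

\begin{proof}
Assume that $\kappa^a\leq4.3$, and let $\rho$ be $\rho_0^a$ or $\rho_1^a$. From $\sum\rho(j)=0$ we get $\|\rho\|_1=2+2\sum_{j\neq0}\rho(j)^+$, so that $\sum_{j\neq0}\rho(j)^+\leq0.075$. If a sequence $x$ satisfies $m\leq x_j\leq M$ for $j\neq0$, then
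\begin{equation}\label{test}
\sum_jx_j\rho(j)=\sum_j(x_j-m)\rho(j)\leq x_0-m+0.075\,(M-m).
\end{equation}
Let $y$ be the even sequence, vanishing for $|j|>5$, such that
$$
(y_0,\dots,y_5)=(-68,\,137,\,-53,\,-53,\,-53,\,56),
$$
and let $x:=-y*G$. By \eqref{test}, $\sum y_j\rho_1^a(j)\leq-15+14.25<0$. We check in Appendix~\ref{app} that $x_0\leq-813.2$ and $-731.1\leq x_j\leq347.5$ for $j\neq0$. Hence $\sum x_j\rho_0^a(j)\leq-82.1+80.9<0$. By \eqref{ends}, these two inequalities contradict the identity
$$
\sum_jx_jc^a(j)+\sum_jy_j(c^a*G)(j)=0.
$$
The claims on $d4$ are proved in Appendix~\ref{app}.

For the last claim, fix $a$. Let $k_M$ be the uniform probability on $\{1,\dots,M\}$ and $\delta_0$ the unit mass at $0$. Since $\rho_H^a$ sums to zero,
$$
\|\rho_H^a*k_M\|_1\leq2\sum_j|\rho_H^a(j)|\min(1,|j|/M),
$$
which tends to $0$ as $M\to\infty$, uniformly in $H$. The filter $a'=a*(\delta_0-k_M)^{*p}$ has order at least $p$. Expanding the product gives $\|\pi_H^{a'}/\pi_H^a(0)-\rho_H^a\|_1\leq4^p\|\rho_H^a*k_M\|_1$, so that $\kappa^{a'}\to\kappa^a$. As $\kappa(p,\ell)$ is non-increasing in $\ell$, the claim follows.
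\end{proof}

\subsection{Filters of given order and length}

The constant of \cite{HB}, $\HB=0.5409288\ldots$, is the smallest number such that $|f(0)|\leq\HB\|f\|_{L^1(\RR)}$ for all continuous integrable $f$ whose Fourier transform is supported in $[-\pi,\pi]$. Equality holds for a function
\begin{equation}\label{phi}
\varphi(x)=\prod_{k\geq1}\Big(1-\frac{x^2}{\tau_k^2}\Big),\qquad\text{with }k<\tau_k\leq k+\tfrac12.
\end{equation}
The location of the zeros follows from Theorem~1.2 of \cite{BORS}. It states that $k+\frac12-\tau_k$ is the value at $1/(k+\frac12)$ of an odd power series with non-negative coefficients, whose value at $2$ is $\frac12$.

\begin{proposition}\label{kappa}
Let $2\leq p\leq\ell$ and $r=\ell+1-p$.
\begin{enumerate}
\item We have $\kappa(p,\ell)\asymp\sqrt{\ell/r}$. More precisely, all the filters of length $\ell+1$ and order at least $p$ satisfy
\begin{equation}\label{lower}
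\frac{\kappa^a}2\geq\sup_{H\in(0,1)}\|\rho_H^a\|_2^2\geq\frac1{10}\sqrt{\frac\ell r},
\end{equation}
and one of them satisfies $\kappa^{a^m}\leq K\kappa^{(i2)^m}\sqrt{\ell/r}$ for all $m\geq1$.
\item If $r\to\infty$ and $r/p\to0$, then
$$
\kappa(p,\ell)\sim\frac{\pi}{\HB}\sqrt{\frac p{2r}}.
$$
\end{enumerate}
\end{proposition}

\begin{remark}\label{daub}
The first part shows that $\kappa(p,2p-1)$ is bounded. On the other hand, the Daubechies filters of order $p$ and length $2p$ satisfy \citep{Dau}
$$
\frac{|\widehat a(\omega)|^2}{\|a\|_2^2}=\frac{2\int_{|\omega|}^\pi\sin^{2p-1}x\,dx}{\int_0^\pi\sin^{2p-1}x\,dx}.
$$
As $p\to\infty$, this tends boundedly to $2$ for $|\omega|<\pi/2$ and to $0$ for $|\omega|>\pi/2$. Hence $|\rho_0^a(j)|\to2/(\pi|j|)$ for odd $j$, and $\kappa^a\to\infty$ by Fatou's lemma.
\end{remark}

\begin{proof}
We take $N=\ell+1$.

\emph{Lower bounds.} For $a\in W_p\setminus\{0\}$, let $\nu$ be the probability on $(-\pi,\pi)$ with density $|\widehat a|^2/(2\pi\|a\|_2^2)$. Then $|\rho_0^a(j)|=|\int e^{ij\omega}d\nu|$. Since $|\omega|\leq2|t|$, Lemma~\ref{band} gives
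\begin{equation}\label{moments}
\int\omega^{2k}d\nu\leq(4\beta_{p-k+1})^{2k},\qquad1\leq k\leq p.
\end{equation}
With $k=1$, we get $\nu(|\omega|\leq8\beta_p)\geq3/4$. The Cauchy--Schwarz inequality and Parseval's identity imply $9/16\leq(8\beta_p/\pi)\|\rho_0^a\|_2^2$. If $p\geq\ell/2$, then $\beta_p^2\leq4r/\ell$ and the second inequality in \eqref{lower} follows. If $p<\ell/2$, it follows from $\|\rho_0^a\|_2\geq1$. The first inequality holds because $|\rho_H^a|\leq1$.

Now consider a sequence of filters with $r/p\to0$. Then $4\beta_{p-k+1}\sim b$ for each fixed $k$. By \eqref{moments}, the laws of $\omega/b$ under $\nu$ are tight. The even moments of any limit law are at most $1$, so it is carried by $[-1,1]$. Along a convergent subsequence, the characteristic functions tend locally uniformly to a function $F$, and Riemann sums on compact intervals give
$$
\liminf\,b\|\rho_0^a\|_1\geq\|F\|_{L^1}\geq\pi/\HB.
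$$
The last inequality is the definition of $\HB$, applied to $F(\pi\,\cdot)$ when it is integrable. Thus $\kappa(p,\ell)\geq(1-o(1))2\pi/(\HB b)$, which is the lower bound in part~2.

\emph{Construction.} Fix $h\neq0$ as in Lemma~\ref{realize}; in this step, constants may depend on $h$. We apply the lemma with $(N-2,p-2)$ in place of $(N,p)$, so that now $b=\sqrt{8r/(p-2)}$. We call $\tilde a$ the resulting filter, and set $a:=i2*\tilde a$. It has length $N$ and order at least $p$. Let $r\to\infty$ and $r/p\to0$.

Set $F(x)=\int h(y)h(x+y)dy$. For $b<\pi$, the Poisson formula gives $c^u(j)=(-1)^jF(bj)/b$. From Lemma~\ref{realize}, and since $\|i2*u\|_2\sim4\|u\|_2$, we obtain
\begin{equation}\label{approx}
\|\tilde a\|_1\leq K/b,\qquad\|c^{\tilde a}-c^u\|_1=o(b^{-2}),\qquad\|a\|_2^2\sim16F(0)/b.
\end{equation}
By \eqref{spec}, the sequence $k_H:=\pi_H^{i2}/(16s_H)$ satisfies $\sum_j(-1)^jk_H(j)=1$. Hence, by \eqref{basic},
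$$
\|k_H*c^u-c^u\|_1\leq\frac1b\sum_{i,j}|k_H(j)|\,|F(b(i-j))-F(bi)|\leq\frac K{b^2}\sum_j\frac{\min(1,b|j|)}{1+j^2}=o(b^{-2}).
$$
It follows that $\|\pi_H^a\|_1=16s_Hb^{-2}(\|F\|_{L^1}+o(1))$, uniformly in $H$. Since $\pi_H^a(0)\geq s_H\|a\|_2^2$, we arrive at
\begin{equation}\label{upper}
\kappa^a\leq\frac{2+o(1)}b\,\frac{\|F\|_{L^1}}{F(0)}.
\end{equation}

\emph{Choice of $h$.} As $\mathcal FF=|\mathcal Fh|^2$, we first show that $\mathcal F\varphi\geq0$. The function $\mathcal F\varphi$ is continuous, so it vanishes at $\pm\pi$. On $[-\pi,\pi]$ it equals $1+2\sum_{k\geq1}\varphi(k)\cos k\xi$, and this series converges absolutely by the Plancherel--P\'olya inequality. By \eqref{phi}, the sign of $\varphi(k)$ is $(-1)^{k-1}$. Taking $\xi=\pi$ gives $2\sum_{k\geq1}|\varphi(k)|=1$, and therefore $\mathcal F\varphi\geq0$.

Let $\psi$ be the characteristic function of a smooth even density supported in $[-1,1]$. For small $\eta>0$, set $F_1(x)=\varphi((1-2\eta)x/\pi)\psi(\eta x)$. Then $F_1(0)=1$ and $\|F_1\|_{L^1}\leq\pi/((1-2\eta)\HB)$. Moreover, $\mathcal FF_1$ is smooth, even, non-negative and supported in $[-1+\eta,1-\eta]$. Take a real even $\chi\in C_c^\infty(-1,1)$ equal to $1$ on this interval, and define $h$ by $\mathcal Fh=\chi\sqrt{\mathcal FF_1+\eta'}$, with $\eta'>0$. Then $F=F_1+\eta'\mathcal F^{-1}(\chi^2)$. Letting $\eta'$ and then $\eta$ tend to $0$ in \eqref{upper} completes the proof of part~2.

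\emph{Upper bound for all $p$ and $\ell$.} For any filter $a=i2*\tilde a$, we have $a^m=(i2)^m*\tilde a^m$ and $\pi_H^{a^m}(0)=m^{2H}\pi_H^a(0)$. Young's inequality and \eqref{basic} give
$$
\kappa^{a^m}\leq K\kappa^{(i2)^m}Q(a),\qquad\text{where }Q(a):=\|\tilde a\|_1^2/\|a\|_2^2.
$$
Fix one function $h$. By \eqref{approx}, there are $r_0$ and $\delta$ such that the construction gives $Q(a)\leq K\sqrt{p/r}$ whenever $r_0\leq r\leq\delta p$. In general, let $r'=\min(r,\lfloor\delta p\rfloor)$. If $r'\geq r_0$, we use the filter of length $p+r'$, completed by zeros, and $Q(a)\leq K\sqrt{p/r'}\leq K\sqrt{\ell/r}$. Otherwise $r$ or $p$ is bounded. We then use the increments of order $p$, for which $Q(a)=4^{p-2}/\binom{2p}p\leq K\sqrt p\leq K\sqrt{\ell/r}$.
\end{proof}

\section{Lengths of confidence intervals}\label{s4}

\subsection{Known scaling parameter}

The asymptotic length in Proposition~\ref{BCprop}.1 is proportional to $\sqrt{\kappa^a}$. Since $\sqrt{4.3/4.5}>0.977$, replacing $d4$ by another filter of order at least $2$ saves less than $2.3\%$. For given $p$ and $\ell$, Proposition~\ref{kappa} shows that the best asymptotic length is of order
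$$
\Big(\frac\ell{\ell+1-p}\Big)^{1/4}\frac{\sqrt{\log(2/\alpha)}}{\sqrt n\log n}.
$$
The first factor is not due to the concentration inequality. Indeed, the interval derived from the central limit theorem of \cite{C01} has an asymptotic length proportional to $\|\rho_H^a\|_2$. By \eqref{lower}, its worst case over $H$ contains the same factor.

\subsection{Unknown scaling parameter}

For fixed weights $d_m$, the filters of Proposition~\ref{kappa} with length $2p$ keep the constant in Proposition~\ref{BCprop}.2 bounded as $p$ grows, while the Daubechies filters do not. The restriction $n\geq2p+1$ remains. To study it, we allow arbitrary procedures.

Let $X=(B_H(i/n)+f(i/n))_{0\leq i<n}$. We call an interval $I(X)$ \emph{valid} if $\PP(H\in I(X))\geq1-\alpha$ for all $H\in(0,1)$, all $C>0$ and all polynomials $f$ of degree less than $p$. Any interval which has level $1-\alpha$ for all $H$ and $C$, and uses the data only through filters of order at least $p$, is valid. Let $\mu_{n,p}(\alpha)$ be the infimum of the numbers $\mu$ such that some valid interval always has length at most $\mu$. We denote by $\Phi$ the standard normal distribution function.

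\begin{proposition}\label{minimax}
Let $2\leq p<n$.
\begin{enumerate}
\item For all $\alpha\in(0,1/8]$, with absolute constants,
$$
\mu_{n,p}(\alpha)\asymp\min\bigg(1,\frac{n\sqrt{\log(1/\alpha)}}{(n-p)^{3/2}}\bigg).
$$
\item Fix $\alpha\in(0,1)$. If $(n-p)/n\to0$ and $(n-p)/n^{2/3}\to\infty$, then
$$
\mu_{n,p}(\alpha)\sim\frac{2\sqrt2\,\pi^2}{7\zeta(3)}\ \Phi^{-1}(1-\alpha/2)\ \frac n{(n-p)^{3/2}}.
$$
\end{enumerate}
\end{proposition}

\begin{remark}
Fix $\alpha\leq1/8$ and a sufficiently small length. By part~1, the least sample size $n$ achieving this length satisfies $n-p\asymp p^{2/3}$, with constants depending on $\alpha$ and on the length. To explain the exponent, note that the $r=n-p$ remaining coordinates only see the frequencies with $\omega^2=O(r/n)$. On this band, a change of $H$ differs from a change of scale by a relative amount $r/n$, which must exceed the sampling error $r^{-1/2}$.
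\end{remark}

\begin{proof}
We take $N=n$, and set $r=n-p$, $\eps=r/n$, $L_\alpha=\log(1/\alpha)$ and $z=\Phi^{-1}(1-\alpha/2)$. The projection $Y$ of $X$ on $W_p$ has law $\mathcal N(0,\sigma^2\Sigma_H)$, where $\sigma^2=C^2n^{-2H}s_H$ is an arbitrary positive number and
$$
\langle\Sigma_Ha,a\rangle=\int|\widehat a|^2\phi_H\frac{d\omega}{2\pi},\qquad a\in W_p.
$$
Let $A$ be the symmetric operator on $W_p$ such that $\langle Aa,a\rangle=4\|Ta\|_2^2$. Set $A_0=A-r^{-1}\tr(A)\,\mathrm{Id}$ and $v=r^{-1}\tr A_0^2$.

\emph{Expansions.} Assume that $\eps\leq\delta$, where $\delta$ is a small absolute constant. By \eqref{taylor} and Lemma~\ref{band}, in operator norm and uniformly in $H$,
\begin{equation}\label{exp}
A=O(\eps),\qquad\Sigma_H=\mathrm{Id}+\gamma(H)A+O(\eps^2),\qquad\partial_H\Sigma_H=\gamma'(H)A+O(\eps^2).
\end{equation}
For $0\leq j\leq r$, we have $\beta_{n-j}^2=\frac j{2n}(1+O(\eps))$. By Lemma~\ref{band}, the only non-zero entries of $A$ in the basis $(e_{n-j})_{1\leq j\leq r}$ are
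$$
A_{jj}=\frac{2(2j-1)}n+O(\eps^2),\qquad A_{j,j-2}=A_{j-2,j}=-\frac{2\sqrt{(j-1)(j-2)}}n+O(\eps^2).
$$
Therefore
\begin{equation}\label{v}
v=\frac4{n^2}\Big(\frac{r^2-1}3+\frac{2(r-1)(r-2)}3\Big)+O(\eps^3)=\frac{4(r-1)^2}{n^2}+O(\eps^3).
\end{equation}

\emph{Upper bounds.} We use a ratio of quadratic forms in the residuals, in the manner of \cite{DW}. Set
$$
R:=\frac{\langle A_0Y,Y\rangle}{\|Y\|_2^2},\qquad m(H):=\frac{\tr(A_0\Sigma_H)}{\tr\Sigma_H}.
$$
The law of $R$ depends only on $H$, so we may take $\sigma=1$. Let $q$ be the supremum over $H$ of the $(1-\alpha)$-quantile of $|R-m(H)|$ under $H$. The set
$$
I:=\{H\in(0,1):\ |R-m(H)|\leq q\}
$$
has coverage at least $1-\alpha$. For $\eps\leq\delta$, \eqref{exp} gives $m(H)=O(\eps^2)$ and
$$
m'(H)=\frac{\tr\big((A_0-m(H))\,\partial_H\Sigma_H\big)}{\tr\Sigma_H}=\gamma'(H)v+O(\eps^3).
$$
If $r\geq2$ and $\delta$ is small enough, then $m'\geq\eps^2/K$ by \eqref{v} and Lemma~\ref{density}. So $I$ is an interval, of length at most $2q/\inf m'$.

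To bound $q$, write $R-m(H)=U/\|Y\|_2^2$, where $U=\langle(A_0-m(H))Y,Y\rangle$ is centered. We have $U=\sum_{i=1}^r\eta_i(\xi_i^2-1)$, with independent standard normal variables $\xi_i$ and, by \eqref{exp},
$$
\max_i|\eta_i|=O(\eps),\qquad\sum_i\eta_i^2=r(v+O(\eps^3)).
$$
Let $\alpha\leq1/8$ and $r\geq32L_\alpha$. Bernstein's inequality gives $\PP(|U|>K\eps\sqrt{rL_\alpha})\leq\alpha/2$. Since $\Sigma_H\geq\mathrm{Id}$, we also have $\PP(\|Y\|_2^2<r/2)\leq e^{-r/16}\leq\alpha/2$. Hence $q\leq K\eps\sqrt{L_\alpha/r}$, and $\mu_{n,p}(\alpha)\leq K\eps^{-1}\sqrt{L_\alpha/r}$. If $r<32L_\alpha$, this bound follows from $\mu_{n,p}\leq1$. If $\eps>\delta$, we use that $\mu_{n,p}$ is non-decreasing in $p$ and replace $r$ by $\lfloor\delta n\rfloor$, the case $n<1/\delta$ being trivial. This proves the upper bound in part~1.

In the regime of part~2, $v\sim4\eps^2$. Along any sequence of values of $H$, Lindeberg's theorem shows that $U/\sqrt{2rv}$ is asymptotically standard normal, and $\|Y\|_2^2/r\to1$ in probability. Hence $q\sim z\sqrt{2v/r}$, and
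\begin{equation}\label{sharp}
\frac{2q}{\inf m'}\sim\frac{2z}{\gamma_*}\sqrt{\frac2{rv}}\sim\frac{\sqrt2\,z}{\gamma_*}\,\frac n{r^{3/2}},
\end{equation}
which is the announced value.

\emph{Lower bounds.} Suppose that a valid interval $I$ always has length less than $\Delta$. Take $H_j=H_0+j\Delta\in(0,1)$ for $0\leq j\leq k$, any $\sigma_j>0$, and $Q_j=\mathcal N(0,\sigma_j^2\Sigma_{H_j})$. We claim that
\begin{equation}\label{TV}
(k+1)(1-\alpha)\leq1+\sum_{j=1}^kd_{TV}(Q_{j-1},Q_j).
\end{equation}
Indeed, draw the trend independently of $B_H$, with law $\mathcal N(0,\tau^2\mathrm{Id})$ on $W_p^\perp$. Let $g_j$ be the resulting density of $X$ under $(H_j,\sigma_j)$. The events $\{H_j\in I\}$ are disjoint, so
$$
(k+1)(1-\alpha)\leq\int\max_jg_j\leq1+\sum_{j=1}^k\int(g_j-g_{j-1})^+.
$$
Conditionally on $B_H$, the component of $X$ in $W_p^\perp$ is a fixed translate of the trend. So, as $\tau\to\infty$, the total variation distance between $g_j$ and $Q_j\otimes\mathcal N(0,\tau^2\mathrm{Id})$ tends to $0$. This gives \eqref{TV}.

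For part~1, take $k=1$, $H_0=1/2$, $\Delta\leq1/10$ and $\sigma_0=\sigma_1=1$. Now let $1+\eta_i$ be the eigenvalues of $\Sigma_{H_0}^{-1}\Sigma_{H_1}$. By Lemma~\ref{density}, $\eta_i\geq0$. Since $1-d_{TV}$ is at least half the squared Hellinger affinity, \eqref{TV} yields
$$
2\alpha\geq\frac12\prod_i\frac1{\cosh(\frac12\log(1+\eta_i))}\geq\frac12\exp\Big(-\frac18\sum_i\eta_i^2\Big).
$$
As $\alpha\leq1/8$, this implies $\sum\eta_i^2\geq L_\alpha$.

If $\eps\leq\delta$, then $\sum\eta_i^2\leq K\Delta^2r\eps^2$ by \eqref{exp}. If $\eps>\delta$, write the elements of $W_p$ as $a=\nabla a'$ with $a'\in\RR^{n-1}$, so that $|\widehat a|^2\phi_{1/2}=4|\widehat{a'}|^2$. The $\eta_i$ are then the eigenvalues of a compression of the Toeplitz matrix of size $n-1$ with symbol $\phi_{H_1}/\phi_{1/2}-1$. By Lemma~\ref{density}, this symbol lies between $0$ and $K\Delta(\pi-|\omega|)^{-0.3}$. Taking Hilbert--Schmidt norms, we get $\sum\eta_i^2\leq Kn\Delta^2\leq K\Delta^2r\eps^2$ again. Thus every $\Delta\in(\mu_{n,p}(\alpha),1/10]$ satisfies $K\Delta^2r\eps^2\geq L_\alpha$, and part~1 is proved.

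For part~2, fix $H_0\in(0,1)$ and $d\in(0,2z)$. Since $2\Phi(d/2)-1<1-\alpha$, we can fix $k$ such that
\begin{equation}\label{k}
(k+1)(1-\alpha)>1+k(2\Phi(d/2)-1).
\end{equation}
Let $\Delta=d\sqrt{2/(rv)}/\gamma'(H_0)$, which tends to $0$, and $\sigma_j^2=r/\tr\Sigma_{H_j}$. By \eqref{exp}, the operator $S_H:=r\Sigma_H/\tr\Sigma_H$ equals $\mathrm{Id}+O(\eps)$, and its derivative is $\gamma'(H)A_0+O(\eps^2)$. Hence
$$
S_{H_{j-1}}^{-1/2}S_{H_j}S_{H_{j-1}}^{-1/2}-\mathrm{Id}=\Delta\big(\gamma'(H_0)A_0+o(\eps)\big).
$$
The eigenvalues $\eta_i$ of this operator satisfy $\max|\eta_i|=O(r^{-1/2})$ and $\sum\eta_i^2\to2d^2$. Under $Q_{j-1}$,
$$
Z:=\log\frac{dQ_j}{dQ_{j-1}}=\frac12\sum_i\Big(\frac{\eta_i\xi_i^2}{1+\eta_i}-\log(1+\eta_i)\Big)
$$
therefore converges in law to $\mathcal N(-d^2/2,d^2)$. So $d_{TV}(Q_{j-1},Q_j)=\mathbb E[(1-e^Z)^+]\to2\Phi(d/2)-1$. By \eqref{k}, inequality \eqref{TV} fails for large $n$, and then $\mu_{n,p}(\alpha)\geq\Delta$. Letting $d\to2z$ and $H_0\to0$, we recover the value in \eqref{sharp}.
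\end{proof}

\section{Discussion}\label{s5}

We have measured three possible improvements of the intervals of \cite{BC}.
\begin{itemize}
\item For filters of order $2$ and known $C$, a better filter gains very little. A substantial gain has to come from another part of the method.
\item For filters of high order, the gain over the increments and the Daubechies filters is unbounded. The constant $\kappa(p,\ell)$ stays bounded exactly when $p/\ell$ stays away from $1$.
\item When $C$ is unknown, the dilatations require $2p+1$ observations. For a given small length, $p+O(p^{2/3})$ observations suffice, and no procedure can lower the exponent $2/3$.
\end{itemize}

We have not determined the exact value of $\kappa^\star$. Nor do we give the sharp constants in Propositions~\ref{kappa} and~\ref{minimax} when $p/\ell$ or $p/n$ has a limit smaller than $1$. The absolute constants in the upper bounds have not been traced, so the proofs do not say from which order on the new filters outperform the Daubechies filters.

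\appendix
\section{Explicit computations for Proposition~\ref{absolute}}\label{app}

\noindent{\bf The sequence $x=-y*G$.} It is even, and each term is a finite combination of logarithms of integers. Rounded to one decimal, its first values are as follows.
\begin{center}
\begin{tabular}{ccccccc}
\hline
$k$ & 0 & 1 & 2 & 3 & 4 & 5\\
\hline
$x_k$ & $-813.3$ & $-731.0$ & $-185.6$ & $250.5$ & $347.4$ & $176.5$\\
\hline
\end{tabular}
\end{center}
We have $\sum y_j=\sum j^2y_j=0$. For $k\geq5$, the Taylor series of $G$ at $k$ converges absolutely on $[0,2k]$, and gives
$$
x_k=\sum_{i\geq2}\frac{4\big(137-53(4^i+9^i+16^i)+56\cdot25^i\big)}{2i(2i-1)(2i-2)}\,k^{2-2i}.
$$
The coefficients are positive, since $4^i+9^i+16^i\leq25^i$ for $i\geq2$. Hence $0<x_k\leq x_5$ for $k\geq5$, which gives the required bounds.

\medskip
\noindent{\bf The value of $\kappa^{d4}$.} After normalization, $c^{d4}=(1,0,-9,16,-9,0,1)=(1,4,1)*c^{i2}$. Set $w=2H$. By the mean value theorem, $\pi_H^{i2}(j)$ has the sign of $1-w$ for $|j|\geq2$. The same is therefore true of $\pi_H^{d4}(j)$ for $|j|\geq3$. Moreover,
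$$
\pi_H^{d4}(0)=9-3^w,\qquad-2\pi_H^{d4}(1)=(4-2^w)^2,\qquad-2\pi_H^{d4}(2)=f(w):=-8+16\cdot2^w-9\cdot3^w+5^w.
$$
By Descartes' rule of signs for exponential sums, $f$ has at most three real zeros. They are $0$, $2$ and a point beyond $5/2$, since $f(5/2)<0$. As $f(1)=2$, we have $f>0$ on $(0,2)$.

Because the correlations sum to zero, it follows that $\|\rho_H^{d4}\|_1=2$ for $w\geq1$. For $w<1$, we get $\|\pi_H^{d4}\|_1=2(4-2^w)^2+2f(w)$, so that
$$
9\pi_H^{d4}(0)-4\|\pi_H^{d4}\|_1=g(w):=17-64\cdot2^w+63\cdot3^w-8\cdot4^w-8\cdot5^w.
$$
Again, $g$ has at most three real zeros. They are $0$, $2$ and a negative point, since $g'(0)=0.88\ldots$ and $g(-\infty)=17$. Hence $g>0$ on $(0,2)$. We conclude that $\|\rho_H^{d4}\|_1<9/4$ for $H\in(0,1]$, while $\|\rho_0^{d4}\|_1=9/4$. Thus $\kappa^{d4}=9/2$, in agreement with the numerical value of \cite{BC}.

\medskip
\noindent{\bf A better filter.} The sequence $(1,0,0,-16,30,-16,0,0,1)$ has Fourier series $64\sin^2(\xi/2)-4\sin^2(2\xi)$, which is non-negative and has a zero of order $4$ at the origin. By the Fej\'er--Riesz theorem, it equals $c^{a'}$ for a filter $a'$ of order $2$, and $\|\rho_0^{a'}\|_1=32/15<9/4$. Likewise, for $\eta\in(0,1)$, we have $c^{d4}+\eta c^{a'}=c^a$ for a filter $a$ of order $2$ and length $5$.

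By \eqref{basic}, $\rho_H^a$ is a convex combination of $\rho_H^{d4}$ and $\rho_H^{a'}$, in which the weight of the latter is $\asymp\eta$, uniformly in $H$. By continuity, there is $H_1>0$ such that $\max_{[0,H_1]}\|\rho_H^{a'}\|_1<9/4$. We also have $\max_{[H_1,1]}\|\rho_H^{d4}\|_1<9/4$. Hence $\kappa^a<9/2$ for $\eta$ small enough.

\end{document}
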